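\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate,algorithm,algorithmic}
\usepackage[margin=1in]{geometry}

\def\be{\pmb{e}}\def\br{\pmb{r}}\def\bs{\pmb{s}}\def\bu{\pmb{u}}
\def\bv{\pmb{v}}\def\bw{\pmb{w}}\def\bx{\pmb{x}}\def\by{\pmb{y}}
\def\bz{\pmb{z}}\def\bone{\pmb{1}}
\def\bbC{\mathbb{C}}\def\bbP{\mathbb{P}}\def\bbI{\mathbb{I}}
\def\HH{\mathrm{H}}\def\T{\mathrm{T}}\def\ii{\mathrm{i}}
\def\what{\widehat}\def\smin{\sigma_{\min}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}
\numberwithin{algorithm}{section}

\title{A Globally Convergent Minimal Perturbation Approach\\ For The Multiparameter Eigenvalue Problem}
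\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The minimal perturbation approach seeks one eigen-tuple of a multiparameter eigenvalue problem by minimizing a nonconvex backward error. For square complex coefficient matrices, we show that all local minimizers of this function are eigenvalues, for any number of parameters and without definiteness or regularity assumptions. For almost every square problem with matrices of order at least two, the alternating scheme of Han, Zhang and Li converges to an exact eigen-tuple from almost every start. With three more trial points per iteration, the scheme succeeds for every square problem and every start: in exact arithmetic, the squared relative backward error of the $j$th iterate is at most $4\ln(j+1)/j$. This bound does not depend on the matrix sizes, the number of parameters or the conditioning. Convergence is quadratic if a limit point is a simple eigenvalue. For rectangular problems, the bound on the squared backward error holds with an additional term $\tau$, determined by the first singular values that truncated SVDs discard. When the number of parameters is part of the input, lowering this term to $c\tau$ is NP-hard for each fixed $c<1$.
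\end{abstract}

\medskip
{\bf Keywords.} Multiparameter eigenvalue problem; RMEP; minimal perturbation; global convergence; alternating scheme; truncated SVD

\medskip
{\bf AMS subject classifications.} 65F15, 15A18, 65K10, 90C26, 68Q17

\section{Introduction}\label{sec:intro}
Let $A_i,B_{i1},\ldots,B_{ik}\in\bbC^{m_i\times n_i}$ with $m_i\ge n_i$ for $1\le i\le q$. We look for an {\em eigen-tuple}, that is, scalars $\lambda_1,\ldots,\lambda_k$ and nonzero vectors $\bx_i\in\bbC^{n_i}$ such that
\begin{equation}\label{eq:prob}
A_i\bx_i=\lambda_1B_{i1}\bx_i+\cdots+\lambda_kB_{ik}\bx_i\quad\mbox{for $1\le i\le q$}.
\end{equation}
Rank deficiency of an $m_i\times n_i$ matrix amounts to $m_i-n_i+1$ conditions, so the conditions outnumber the parameters by
$$
\nu:=\sum_{i=1}^q(m_i-n_i+1)-k .
$$
We assume throughout that $q\le k$ and $\nu\ge0$, and call \eqref{eq:prob} {\em determined\/} if $\nu=0$.

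Our main interest is the case $q=k$, the {\em rectangular multiparameter eigenvalue problem\/} (RMEP) of Han, Zhang and Li \cite{hzl}. It is determined exactly when all matrices are square, and it is then the classical {\em multiparameter eigenvalue problem\/} (MEP) \cite{atk}. For $q=k=1$ it is the {\em rectangular generalized eigenvalue problem\/} (RGEP) \cite{begm,im}. We allow $q<k$ because the same proofs then cover the rectangular problem of \cite{hkp}, which is the determined problem with $q=1$.

Two methods for RMEP are proposed in \cite{hzl}. One compresses the problem to an MEP by truncated SVDs and solves that MEP through matrices of order $n_1\cdots n_k$, which is feasible only for very small $k$. The other minimizes the perturbation needed to create one eigen-tuple, by an alternating scheme that goes back to \cite{begm} for RGEP. Its steps are cheap for any $k$. Its objective function is nonconvex, however, and \cite[Remark~4.1]{hzl} cautions that the global minimum may be missed. This paper determines how much this cheap approach can guarantee.

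\subsection{Earlier work}
Global results for MEP iterations, such as the alternating method of \cite{en} and the Newton method of \cite{eis}, rely on Hermitian structure and definiteness. For general matrices, Newton and Rayleigh quotient iterations are local methods. Homotopy methods \cite{dyy,pv,rdyl} need no good initial guess, but the work along a path depends on its conditioning. The complexity bounds for structured polynomial systems in \cite{bcl} are averages over random inputs and grow with the dimension. A contour method for MEP is given in \cite{gt}. Backward errors and pseudospectra are studied in \cite{hp} for MEP and in \cite{vdd} for one rectangular equation. We know of no earlier iteration for general MEP whose convergence rate is independent of the problem.

Several known ideas enter our proofs.
\begin{itemize}
\item The second-order argument in section~\ref{sec:local} adapts the index estimate of Bott \cite{bott} and Griffiths \cite{gri} for norms of holomorphic sections.
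\item The passage from unstable fixed points to convergence from almost every start is familiar from \cite{lee,ss}. The work here is to justify it for a map that is not everywhere continuous or locally invertible.
\item The Newton point in section~\ref{sec:safe} is a tensor Rayleigh quotient \cite{ple} formed from singular vectors, as in \cite{sl} for one matrix.
\item Choosing a sign by an exponential potential is a device of Spencer \cite{spe}. Lengthening a vector by steps that leave the equations unchanged to first order resembles the Hessian descent of Subag \cite{sub}.
\item That one additional equation can make a solvable multilinear system NP-hard is known from quantum satisfiability; see \cite{agr}.
\end{itemize}

\subsection{Contributions}
Let $\theta(\bv)$ be the least squared Frobenius norm of a perturbation that makes $\bv$ an eigenvalue. Eigenvalues are written in homogeneous form, so infinite ones are allowed. Put $a^2=\sum_i\|[A_i,B_{i1},\ldots,B_{ik}]\|_2^2$ and, for RMEP,
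$$
\tau=\sum_{i=1}^k\sigma_{n_i+1}^2\big([A_i,B_{i1},\ldots,B_{ik}]\big).
$$
We prove the following results. All iterations are analyzed in exact arithmetic with exact SVDs.
\begin{enumerate}
\item For every determined problem, and so for every MEP, each local minimizer of $\theta$ is an eigenvalue (Theorem~\ref{thm:nolocal}). For every RGEP, each local minimum of $\theta$ is at most $\tau$ (Theorem~\ref{thm:second}).

\item Suppose $\sum_i(n_i-1)\ge k$, as is the case for MEP with all $n_i\ge2$. For almost all complex data of a determined problem, the unmodified alternating scheme converges to an exact eigen-tuple from almost every start (Theorem~\ref{thm:generic}). The restriction on the data cannot be dropped.

\item With three more trial points per iteration, no exceptions remain. For every determined problem and every start, the iterates of Algorithm~\ref{alg:safe} satisfy
$$
\theta(\bv_j)\le 4a^2\,\frac{\ln(j+1)}{j}
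$$
(Theorem~\ref{thm:rate}). They converge quadratically if a limit point is a simple eigenvalue (Theorem~\ref{thm:quad}).

\item For every RMEP, the value $\tau+\epsilon a^2$ is reached in $O(\epsilon^{-1}\log\epsilon^{-1})$ iterations (Corollary~\ref{cor:rect}). Let $c<1$ be fixed and $k$ be part of the input. Unless $\mathrm{P}=\mathrm{NP}$, the value $c\tau+\epsilon a^2$ cannot be reached in time polynomial in the input length and $1/\epsilon$, even when an exact eigen-tuple exists (Theorem~\ref{thm:hard}).
\end{enumerate}

\subsection{Organization and notation}
Section~\ref{sec:review} recalls the minimal perturbation framework, and section~\ref{sec:local} studies its local minimizers. The alternating scheme is analyzed in section~\ref{sec:alt} and its safeguarded version in section~\ref{sec:safe}. Section~\ref{sec:rect} treats problems that are not determined, and section~\ref{sec:concl} concludes.

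We write $\|\cdot\|$ for the Euclidean and spectral norms, $(\cdot)^{\HH}$ for the conjugate transpose, and $\ii=\sqrt{-1}$. The singular values of $M\in\bbC^{m\times n}$ are $\sigma_1(M)\ge\sigma_2(M)\ge\cdots$, continued by zeros, and $\smin(M)=\sigma_n(M)$. The relations $\succ$ and $\succeq$ refer to positive (semi)definiteness. Unit vectors in $\bbC^{n}$ that differ by a phase are identified with one point of the projective space $\bbP^{n-1}$, in which $\dist(\bv,\bw)=\min_{|c|=1}\|\bv-c\bw\|$. ``Almost every'' refers to Lebesgue measure on the complex data and to the unitarily invariant measure on $\bbP^k$.

\section{Minimal perturbation framework, a review}\label{sec:review}
Write $\lambda_s=\alpha_s/\gamma$ and $\bv=[\gamma,\alpha_1,\ldots,\alpha_k]^{\T}$, and set
$$
R_i(\bv)=\gamma A_i-\sum_{s=1}^k\alpha_sB_{is},\quad
W_i=[A_i,-B_{i1},\ldots,-B_{ik}],\quad
S_i(\bx_i)=W_i(I_{k+1}\otimes\bx_i).
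$$
Then $R_i(\bv)\bx_i=W_i(\bv\otimes\bx_i)=S_i(\bx_i)\bv$. We call $\bv\in\bbP^k$ an {\em eigenvalue\/} if no $R_i(\bv)$ has full column rank. It is {\em finite\/} if $\gamma\ne0$. We assume $a_i:=\|W_i\|>0$ for all $i$. Note that $a^2=\sum_ia_i^2$ and $\|R_i(\bv)\|\le a_i\|\bv\|$.

For unit vectors $\bv$ and $\bx_i$, the smallest change of $W_i$ that annihilates $\bv\otimes\bx_i$ has Frobenius norm $\|R_i(\bv)\bx_i\|$. With $\bx=(\bx_1,\ldots,\bx_q)$, the minimal perturbation problem for one eigen-tuple \cite[Theorem~4.2]{hzl} is therefore to minimize
$$
f(\bv,\bx)=\sum_{i=1}^q\|R_i(\bv)\bx_i\|^2
\quad\mbox{on}\quad
\mathcal M=\bbP^k\times\bbP^{n_1-1}\times\cdots\times\bbP^{n_q-1}.
$$
Equivalently, one minimizes the squared backward error
$$
\theta(\bv)=\min_{\bx}f(\bv,\bx)=\sum_{i=1}^q\smin^2(R_i(\bv)),\qquad\|\bv\|=1 .
$$

One step of the {\em alternating scheme\/} \cite[Algorithm~4.1]{hzl} has two parts. Given $\bv$, take $\bx_i$ to be a unit right singular vector for $\smin(R_i(\bv))$. Then replace $\bv$ by a unit eigenvector $T(\bv)$ for the smallest eigenvalue of
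$$
H(\bx)=\sum_{i=1}^qS_i(\bx_i)^{\HH}S_i(\bx_i).
$$
The two parts minimize $f$ over $\bx$ and over $\bv$, respectively. Wherever these smallest singular values and this smallest eigenvalue are simple, $T(\bv)\in\bbP^k$ is uniquely defined and is a real analytic function of $\bv$ and the data.

We also need the truncated SVD of \cite{hzl,im}. Fix integers $p_i$ with
$$
n_i\le p_i\le m_i,\qquad\sum_{i=1}^q(p_i-n_i+1)=k .
$$
For RMEP the only choice is $p_i=n_i$, and for $q=1$ it is $p_1=n_1+k-1$. Let $U_i$ hold the first $p_i$ left singular vectors in a full SVD of $W_i$, and put
$$
\what W_i=U_i^{\HH}W_i,\qquad\delta_i=\sigma_{p_i+1}(W_i),\qquad\tau=\sum_{i=1}^q\delta_i^2 .
$$
The matrices $\what W_i$ define a determined problem, which we call the {\em truncated problem}. We have $\|\what W_i\|=a_i$ and
\begin{equation}\label{eq:trunc}
\|\what W_i\bz\|^2\le\|W_i\bz\|^2\le\|\what W_i\bz\|^2+\delta_i^2\|\bz\|^2\quad\mbox{for all $\bz$}.
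\end{equation}
If \eqref{eq:prob} is determined, then $p_i=m_i$ and $\tau=0$.

\section{Local minimizers of the backward error}\label{sec:local}
\subsection{Determined problems}
If the minimal perturbation is held fixed as a constant matrix, the homogeneous parameter $\bv$ keeps one complex degree of freedom. It can be used to lengthen $\bv$, and this lowers the backward error.

\begin{theorem}\label{thm:nolocal}
If \eqref{eq:prob} is determined, then every local minimizer of $\theta$ on $\bbP^k$ is an eigenvalue.
\end{theorem}

\begin{proof}
Let $\|\bv_0\|=1$ and $\theta(\bv_0)>0$. Choose $E_i$ with $\|E_i\|=\smin(R_i(\bv_0))$ such that $R_i(\bv_0)-E_i$ is rank deficient. Then $\bv_0$ belongs to
$$
\mathcal C=\{\bv\in\bbC^{k+1}:\rank(R_i(\bv)-E_i)<n_i\mbox{ for }1\le i\le q\}.
$$
The tuples of rank deficient matrices form an irreducible variety $\mathcal D$ of codimension $\sum_i(m_i-n_i+1)=k$. The set $\mathcal C$ is isomorphic to the intersection of $\bbC^{k+1}\times\mathcal D$ with the graph of an affine map on $\bbC^{k+1}$. By the affine dimension theorem \cite[Proposition~I.7.1]{har}, every component of $\mathcal C$ has dimension at least one. Thus $\bv_0$ is not isolated in $\mathcal C$.

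Suppose that $\|\bv\|\le1$ for all $\bv\in\mathcal C$ near $\bv_0$. Then the modulus of the holomorphic function $\bv_0^{\HH}\bv$ has a local maximum on $\mathcal C$ at $\bv_0$. The maximum principle on analytic sets \cite{chi} gives $\bv_0^{\HH}\bv=1$ on $\mathcal C$ near $\bv_0$. Together with $\|\bv\|\le1$, this forces $\bv=\bv_0$, a contradiction.

Hence $\mathcal C$ contains points $\bv$ with $\|\bv\|>1$ arbitrarily close to $\bv_0$. They satisfy $\smin(R_i(\bv))\le\|E_i\|$, and so $\theta(\bv/\|\bv\|)\le\theta(\bv_0)/\|\bv\|^2<\theta(\bv_0)$.
\end{proof}

\subsection{Second-order KKT points}
We now allow $\nu\ge0$. Fix $(\bv,\bx)\in\mathcal M$, choose unitary matrices $[\bv,V]$ and $[\bx_i,X_i]$, and split $W_i$ into the blocks
\begin{equation}\label{eq:blocks}
\br_i=W_i(\bv\otimes\bx_i),\quad P_i=W_i(V\otimes\bx_i),\quad
Q_i=W_i(\bv\otimes X_i),\quad Z_i=W_i(V\otimes X_i).
\end{equation}
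We give the point represented by $\bv+V\bu$ and the vectors $\bx_i+X_i\by_i$ the coordinates $(\bu,\by)$, where $\by=(\by_1,\ldots,\by_q)$. In these coordinates,
$$
f=\sum_{i=1}^q\frac{\|\br_i+P_i\bu+Q_i\by_i+Z_i(\bu\otimes\by_i)\|^2}{(1+\|\bu\|^2)(1+\|\by_i\|^2)} .
$$
Thus $(\bv,\bx)$ is a {\em KKT point}, that is, a critical point of $f$, if and only if
\begin{equation}\label{eq:kkt}
\sum_{i=1}^q\br_i^{\HH}P_i=0,\qquad\br_i^{\HH}Q_i=0\quad\mbox{for $1\le i\le q$}.
\end{equation}
The quadratic term in the Taylor expansion of $f$ is
\begin{equation}\label{eq:hess}
h(\bu,\by)=\sum_{i=1}^q\Big[\|P_i\bu+Q_i\by_i\|^2-\|\br_i\|^2\big(\|\bu\|^2+\|\by_i\|^2\big)+2\re\br_i^{\HH}Z_i(\bu\otimes\by_i)\Big].
\end{equation}
At a KKT point, the matrices $R_i(\bv)^{\HH}R_i(\bv)$ and $H(\bx)$ are, in the chosen bases,
\begin{equation}\label{eq:diag}
\diag\big(\|\br_i\|^2,\,Q_i^{\HH}Q_i\big)\quad\mbox{and}\quad
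\diag\Big(\sum_i\|\br_i\|^2,\,\sum_iP_i^{\HH}P_i\Big).
\end{equation}
A KKT point is of {\em second order\/} if $h\ge0$. Any local minimizer of $\theta$, together with minimizing vectors $\bx_i$, is a local minimizer of $f$ and hence a second-order KKT point.

\begin{theorem}\label{thm:second}
Let $(\bv,\bx)$ be a second-order KKT point. Put $g_i=\sigma_{n_i-1}(R_i(\bv))$, with $g_i=\infty$ if $n_i=1$. Then $f(\bv,\bx)=\theta(\bv)$, and the following hold.
\begin{enumerate}[{\rm(a)}]
\item If $q=1$, then $\theta(\bv)\le\tau=\sigma_{n_1+k}^2(W_1)$.
\item If $g_i>\delta_i$ for all $i$, then
\begin{equation}\label{eq:gap}
\theta(\bv)\le\sum_{i=1}^q\delta_i^2\Big(1+\frac{a_i^2}{g_i^2-\delta_i^2}\Big).
\end{equation}
In particular, $\theta(\bv)=0$ if the problem is determined and all $g_i>0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Since $h(0,\by)\ge0$, we have $Q_i^{\HH}Q_i\succeq\|\br_i\|^2I$. By \eqref{eq:diag}, it follows that $\|\br_i\|=\smin(R_i(\bv))$ and, if $n_i\ge2$, that $g_i=\smin(Q_i)$. In particular $f(\bv,\bx)=\theta(\bv)$.

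For $c\in\bbC$ and any $(\bu,\by)$, put
$$
\bw=c\bv+V\bu,\qquad\bz_i=\bw\otimes\bx_i+\bv\otimes X_i\by_i .
$$
Then $W_i\bz_i=c\br_i+P_i\bu+Q_i\by_i$ and $\|\bz_i\|^2=\|\bw\|^2+\|\by_i\|^2$. The last term of \eqref{eq:hess} changes sign when $(\bu,\by)$ is multiplied by $\ii$, and the other terms do not change. Using \eqref{eq:kkt}, we get
$$
\sum_i\big(\|W_i\bz_i\|^2-\|\br_i\|^2\|\bz_i\|^2\big)=\tfrac12\big[h(\bu,\by)+h(\ii\bu,\ii\by)\big]\ge0 .
$$
The system $\what W_i\bz_i=0$, $1\le i\le q$, consists of $\sum_ip_i=k+\sum_i(n_i-1)$ linear equations in $(c,\bu,\by)$. There is one more unknown than there are equations, so it has a nonzero solution. For this solution, \eqref{eq:trunc} gives
\begin{equation}\label{eq:weighted}
\sum_i\|\br_i\|^2\|\bz_i\|^2\le\sum_i\delta_i^2\|\bz_i\|^2 .
\end{equation}
If $q=1$, then $\bz_1\ne0$ and (a) follows.

For (b), apply \eqref{eq:trunc} once more to obtain, for $n_i\ge2$,
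$$
(g_i^2-\delta_i^2)\|\by_i\|^2\le\|\what W_i(\bv\otimes X_i\by_i)\|^2=\|\what W_i(\bw\otimes\bx_i)\|^2\le a_i^2\|\bw\|^2 .
$$
Hence $\bw\ne0$, and we may take $\|\bw\|=1$. Then $1\le\|\bz_i\|^2\le1+a_i^2/(g_i^2-\delta_i^2)$ for all $i$, and \eqref{eq:weighted} yields \eqref{eq:gap}.
\end{proof}

For an $m\times n$ pencil $A-\lambda B$, part (a) bounds every local minimum of the objective function of \cite{begm} by $\sigma_{n+1}^2([A,B])$. Equality holds when $[A,B]$ has orthonormal columns. With several equations, some condition like the one in (b) is needed.

\begin{example}\label{eg:rect}
Let $q=k=2$, $0<\delta<1$, and
$$
R_1(\bv)=\begin{bmatrix}\alpha_1&0\\ \alpha_2&0\\0&\delta\gamma\end{bmatrix},\qquad R_2(\bv)=\tfrac12\gamma I_2 .
$$
Then $\tau=\delta^2$. With $t=|\alpha_1|^2+|\alpha_2|^2$, we have $\theta=\min\{t,\delta^2(1-t)\}+(1-t)/4$. So $t=0$ gives a strict local minimum of value $1/4$, however small $\tau$ is. At this point $g_1=\delta_1$.
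\end{example}

\section{Seek an eigen-tuple by the alternating scheme}\label{sec:alt}
The results of section~\ref{sec:local} do not by themselves prevent the alternating scheme from stopping at a saddle point. We show that, for almost all data, this happens only for a null set of starts.

\subsection{Fixed points}
Call a KKT point {\em nondegenerate\/} if
\begin{equation}\label{eq:nondeg}
\det\Big(\sum_iP_i^{\HH}P_i-\sum_i\|\br_i\|^2I\Big)\,\prod_i\det\big(Q_i^{\HH}Q_i-\|\br_i\|^2I\big)\ne0 .
\end{equation}
Call $(\bv,\bx)$ a {\em fixed point\/} if $\bx$ minimizes $f(\bv,\cdot)$ and $\bv$ minimizes $f(\cdot,\bx)$. Every fixed point is a KKT point. Let
$$
G=\begin{bmatrix}G_{11}&G_{12}\\G_{21}&G_{22}\end{bmatrix}
$$
be the real symmetric matrix of the form $h$, partitioned according to $(\bu,\by)$.

\begin{lemma}\label{lm:fixed}
Let $(\bv,\bx)$ be a nondegenerate fixed point. Then each $\smin(R_i(\bv))$ is simple, $T$ is analytic near $\bv$, and $T(\bv)=\bv$. Moreover:
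\begin{enumerate}[{\rm(a)}]
\item The derivative $DT(\bv)$ is invertible if $G_{21}$ is injective.
\item If $(\bv,\bx)$ is not of second order, then $\bv$ has a neighborhood $\mathcal U$ such that the points whose whole orbit under $T$ stays in $\mathcal U$ form a null set.
\end{enumerate}
\end{lemma}

\begin{proof}
The first diagonal entry of each matrix in \eqref{eq:diag} is its smallest eigenvalue, and it is simple by \eqref{eq:nondeg}. This proves the first assertions and shows that $G_{11}\succ0$ and $G_{22}\succ0$. The two parts of a step solve $\nabla_{\by}f=0$ and $\nabla_{\bu}f=0$, so implicit differentiation gives
$$
DT(\bv)=G_{11}^{-1}G_{12}G_{22}^{-1}G_{21}.
$$
This proves (a). It also shows that $DT(\bv)$ is self-adjoint and positive semidefinite in the inner product defined by $G_{11}$.

If $G\not\succeq0$, then $G_{11}-G_{12}G_{22}^{-1}G_{21}\not\succeq0$, and so $DT(\bv)$ has an eigenvalue larger than $1$. Split the coordinate space as $\mathcal E_+\oplus\mathcal E_-$, according to the eigenvalues larger than $1$ and the remaining ones. Choose $\eta>0$ so that the former are at least $1+3\eta$. As a norm, take the larger of the $G_{11}$-norms of the two components. Let $\mathcal U$ be a closed ball about $\bv$ on which $T-DT(\bv)$ has Lipschitz constant $\eta$.

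Suppose the difference of two points of $\mathcal U$ has components of norms $d_+\ge d_-$. The corresponding norms for their images satisfy
$$
d_+'\ge(1+2\eta)d_+,\qquad d_-'\le(1+\eta)d_+\le d_+' .
$$
If both orbits stay in $\mathcal U$, this repeats indefinitely and forces $d_+=0$. Hence each translate of $\mathcal E_+$ contains at most one point whose orbit stays in $\mathcal U$. These points form a closed set, which is null by Fubini's theorem.
\end{proof}

\subsection{Two generic properties}
We use two standard facts on semialgebraic sets \cite{bcr}. The dimension of a set whose fibers have constant dimension is the sum of the dimensions of base and fiber. Removing a closed subset of codimension at least two leaves a real vector space connected.

\begin{lemma}\label{lm:finite}
For almost all data there are finitely many KKT points, and each is nondegenerate and has $\gamma\ne0$.
\end{lemma}

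\begin{proof}
Let $D$ be the real dimension of the data space. The real dimension of $\mathcal M$ is $2d$, where $d=k+\sum_i(n_i-1)$. Fix a point of $\mathcal M$. The blocks \eqref{eq:blocks} are then linear coordinates on the data space. We sort the data satisfying \eqref{eq:kkt} by the set $\bbI=\{i:\br_i=0\}$.

Suppose first that some $\br_i\ne0$. For given vectors $\br_i$, \eqref{eq:kkt} imposes $k+\sum_{i\notin\bbI}(n_i-1)$ independent complex linear conditions on the $P_i$ and $Q_i$. These data therefore have real codimension
$$
2\Big(\sum_{i\in\bbI}m_i+k+\sum_{i\notin\bbI}(n_i-1)\Big).
$$
This equals $2d$ if $\bbI$ is empty and exceeds $2d$ otherwise. If $\bbI$ is empty, the left side of \eqref{eq:nondeg} is a real polynomial on the linear space of admissible $P_i,Q_i$, and it is nonzero at the origin. So the data that violate \eqref{eq:nondeg} have codimension greater than $2d$.

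Suppose next that all $\br_i=0$. These data form a linear space of codimension $2\sum_im_i=2(d+\nu)\ge2d$. On it, \eqref{eq:nondeg} holds whenever each $Q_i$ and the stacked matrix of the $P_i$ have full column rank, which their sizes permit. Again the data that violate \eqref{eq:nondeg} have codimension greater than $2d$.

Now let the point vary over $\mathcal M$. The pairs (data, KKT point) form a semialgebraic set of dimension at most $D$, so the data with infinitely many KKT points form a set of dimension less than $D$. The pairs in which the point is degenerate or has $\gamma=0$ form a set of dimension less than $D$, and so does its projection to the data space.
\end{proof}

Let $\Omega\subset\bbP^k$ be the open set of those $\bv$ for which each $\smin(R_i(\bv))$ is simple, the smallest eigenvalue of the resulting $H(\bx)$ is simple, and $DT(\bv)$ is invertible.

\begin{lemma}\label{lm:diffeo}
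If $\sum_i(n_i-1)\ge k$, then $\Omega$ has full measure for almost all data.
\end{lemma}

\begin{proof}
By Fubini's theorem it suffices to fix $\bv$ and show that $\bv\in\Omega$ for almost all data. Almost every choice of the matrices $R_i(\bv)$ gives each of them distinct nonzero singular values. Fix such a choice and let $\bx_i$ belong to $\smin(R_i(\bv))$. This fixes $\br_i\ne0$ and $Q_i$, with $\br_i^{\HH}Q_i=0$ and $Q_i^{\HH}Q_i\succ\|\br_i\|^2I$. The blocks $P_i$ and $Z_i$ remain free.

Stack the $\br_i$ and the $P_i$ into $\br\in\bbC^{m}$ and $P\in\bbC^{m\times k}$, where $m=\sum_im_i\ge k+1$. In the basis $[\bv,V]$ we have $H(\bx)=[\br,P]^{\HH}[\br,P]$. Let $\mathcal P$ be the set of $P$ for which $[\br,P]$ has distinct nonzero singular values.

We claim that $\mathcal P$ is connected and has full measure. Among all $S\in\bbC^{m\times(k+1)}$, the rank deficient matrices have real codimension $2(m-k)\ge2$. On the others, $S\mapsto S^{\HH}S$ is a submersion, and the Hermitian matrices with a repeated eigenvalue have codimension three. So the matrices $S$ with a zero or repeated singular value have codimension at least two. This set is invariant under left multiplication by nonzero multiples of unitary matrices, and these act transitively on nonzero first columns. Its slices with a prescribed nonzero first column thus all have the same dimension, and hence codimension at least two. The claim follows.

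The Jacobian determinant of $T$ at $\bv$, taken with respect to the volume form of $\bbP^k$, is an analytic function of $P\in\mathcal P$ and the $Z_i$. It remains to find one choice for which it is nonzero. Take $P\in\mathcal P$ with $\br^{\HH}P=0$ and $P^{\HH}P\succ\|\br\|^2I$. Then $(\bv,\bx)$ is a nondegenerate fixed point. The part of \eqref{eq:hess} that couples $\bu$ and $\by$ is
$$
2\re\sum_i\big[(P_i\bu)^{\HH}Q_i\by_i+\br_i^{\HH}Z_i(\bu\otimes\by_i)\big].
$$
Since all $\br_i\ne0$, the sum $\sum_i\br_i^{\HH}Z_i(\bu\otimes\by_i)$ can be made any complex bilinear form in $(\bu,\by)$. The vector $\by$ has at least $k$ entries, so we can take the form $t\,\bu^{\T}[I_k,0]\,\by$ with $t>0$. For large $t$, the coupling term is positive at $\by=[\bar\bu^{\T},0]^{\T}$ for every $\bu\ne0$. Hence $G_{21}$ is injective, and Lemma~\ref{lm:fixed}(a) completes the proof.
\end{proof}

\subsection{Convergence from almost every start}
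\begin{theorem}\label{thm:generic}
Suppose $\sum_i(n_i-1)\ge k$. For almost all complex data and almost every start in $\bbP^k$, the iterates of the alternating scheme are uniquely defined and converge in $\mathcal M$ to a second-order KKT point $(\bv_*,\bx_*)$ with $\gamma\ne0$. Moreover:
\begin{enumerate}[{\rm(a)}]
\item If the problem is determined, in particular if it is an MEP, then the limit is an exact eigen-tuple of \eqref{eq:prob}.
\item If $q=1$, in particular for RGEP, then $\theta(\bv_*)\le\tau$.
\item In general, \eqref{eq:gap} holds at $\bv_*$ provided that $g_i>\delta_i$ there for all $i$.
\end{enumerate}
\end{theorem}

\begin{proof}
Take data for which the conclusions of Lemmas~\ref{lm:finite} and~\ref{lm:diffeo} hold. Consider any run of the scheme, so that $\bx^{(j)}$ minimizes $f(\bv_j,\cdot)$ and $\bv_{j+1}$ minimizes $f(\cdot,\bx^{(j)})$. The values $f(\bv_j,\bx^{(j)})$ decrease to a limit $f_*$, and for all $\bv$ and $\bx$,
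$$
f(\bv_j,\bx)\ge f_*,\qquad f(\bv,\bx^{(j)})\ge f(\bv_{j+1},\bx^{(j)})\ge f_* .
$$
Passing to subsequences shows that every limit point of the run is a fixed point. There are finitely many fixed points, and at each of them $T$ is continuous and satisfies $T(\bv)=\bv$. Hence $\dist(\bv_j,\bv_{j+1})\to0$. A sequence in a compact space with finitely many limit points and steps tending to zero converges, so $\bv_j\to\bv_*$. Since each $\smin(R_i(\bv_*))$ is simple, also $\bx^{(j)}\to\bx_*$.

Let $\mathcal N_0$ be the union of $\bbP^k\setminus\Omega$ and the null sets given by Lemma~\ref{lm:fixed}(b) for the fixed points that are not of second order. Define $\mathcal N_{l+1}=\{\bv\in\Omega:T(\bv)\in\mathcal N_l\}$. The set $\Omega$ is a countable union of open sets on which $T$ is a diffeomorphism, so every $\mathcal N_l$ is null. A run that starts outside $\bigcup_l\mathcal N_l$ never meets $\mathcal N_0$. It is therefore uniquely defined, and its limit is of second order.

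Finally, $g_i>\smin(R_i(\bv_*))\ge0$ by simplicity. Parts (a)--(c) now follow from Theorem~\ref{thm:second}.
\end{proof}

For exceptional data, an open set of starts can fail.

\begin{example}\label{eg:stall}
Consider the MEP with $k=2$ and
$$
R_1(\bv)=\epsilon\gamma I_2,\qquad R_2(\bv)=\begin{bmatrix}\alpha_1&\alpha_2\\0&\alpha_1\end{bmatrix}.
$$
If $\alpha_1\alpha_2\ne0$, the singular vector $\bx_2=[\xi_1,\xi_2]^{\T}$ has $\xi_2\ne0$. Then $H(\bx)=\diag(\epsilon^2,K^{\HH}K)$, where $K=\left[\begin{smallmatrix}\xi_1&\xi_2\\ \xi_2&0\end{smallmatrix}\right]$ is nonsingular. For small $\epsilon>0$, an open set of starts is therefore mapped to $\be_1=[1,0,0]^{\T}$, where $\theta=\epsilon^2$. Since $R_2(\be_1)=0$, the scheme may keep the same $\bx_2$, and then it never moves again.
\end{example}

\section{Seek an eigen-tuple from any start}\label{sec:safe}
In this section \eqref{eq:prob} is determined and otherwise arbitrary. We turn the proof of Theorem~\ref{thm:nolocal} into an iteration. Each step adds a unit vector to a multiple of $\bv$. The squared length grows by at least one, while the smallest singular values barely grow.

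\subsection{A singular value inequality}
The following lemma holds without any gap between singular values.

\begin{lemma}\label{lm:key}
Let $M,E\in\bbC^{m\times n}$ with $m\ge n$ and $\|E\|\le1$. In a full SVD of $M$, let $\bx$ be the last right singular vector and let $Y$ hold the last $m-n+1$ left singular vectors. If $Y^{\HH}E\bx=0$, then, with $\omega_\pm=(1\pm\ii)/\sqrt2$,
\begin{equation}\label{eq:key}
\frac12\sum_{\pm}\exp\Big(\frac{\smin^2(M+\omega_\pm E)}{4}\Big)\le\exp\Big(\frac{\smin^2(M)}{4}\Big)+1 .
\end{equation}
\end{lemma}

\begin{proof}
Put $\sigma=\smin(M)$, and note that the right side of \eqref{eq:key} is at least $2$. If $\sigma=0$, then $\smin(M+\omega_\pm E)\le\|E\bx\|\le1$, and the left side is at most $\exp(1/4)<2$.

Let $\sigma>0$. Then $M$ maps the orthogonal complement of $\bx$ onto that of the columns of $Y$. So there is $\bz\perp\bx$ with $M\bz=-E\bx$. Since $\omega_\pm^2=\pm\ii$,
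$$
(M+\omega_\pm E)(\bx+\omega_\pm\bz)=M\bx\pm\ii E\bz,\qquad\|\bx+\omega_\pm\bz\|^2=1+\|\bz\|^2 .
$$
Put $t=\|\bz\|^2/(1+\|\bz\|^2)$ and $b=2(1-t)\re\big(\ii(M\bx)^{\HH}E\bz\big)$. Using $\|M\bx\|=\sigma$ and $\|E\bz\|\le\|\bz\|$, we get
$$
\smin^2(M+\omega_\pm E)\le(1-t)\sigma^2+t\pm b,\qquad b^2\le4\sigma^2t(1-t)\le4\sigma^2t .
$$
As $\cosh(b/4)\le\exp(b^2/32)$, the left side of \eqref{eq:key} is at most
$$
\exp\Big(\frac{(1-t)\sigma^2+t}{4}+\frac{\sigma^2t}{8}\Big)=\exp\Big(\frac{\sigma^2}{4}+\frac{t(2-\sigma^2)}{8}\Big).
$$
If $\sigma^2\ge2$, this is at most $\exp(\sigma^2/4)$. If $\sigma^2<2$, it is at most $\exp((\sigma^2+2)/8)<\exp(1/2)<2$.
\end{proof}

\subsection{A safeguarded alternating scheme}
Given a unit vector $\bv$, take $\bx_i$ and $Y_i$ from a full SVD of $R_i(\bv)$ as in Lemma~\ref{lm:key}, and form
\begin{equation}\label{eq:J}
J(\bv)=\begin{bmatrix}Y_1^{\HH}S_1(\bx_1)\\ \vdots\\ Y_q^{\HH}S_q(\bx_q)\end{bmatrix}\in\bbC^{k\times(k+1)} .
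\end{equation}
This matrix has $k$ rows because the problem is determined. It therefore has a unit null vector $\bw$, which we call a {\em Newton point}. It satisfies $Y_i^{\HH}R_i(\bw)\bx_i=0$ for all $i$. We compare trial points by the merit functions
$$
\Psi_j(\bv)=\sum_{i=1}^q\frac{a_i^2}{a^2}\exp\Big(\frac{j\,\smin^2(R_i(\bv))}{4a_i^2}\Big),\qquad j=1,2,\ldots .
$$
The weights sum to one, so Jensen's inequality gives
\begin{equation}\label{eq:jensen}
\frac{\theta(\bv)}{a^2}\le\frac4j\ln\Psi_j(\bv)\le\max_i\frac{\smin^2(R_i(\bv))}{a_i^2}.
\end{equation}
The method is stated in Algorithm~\ref{alg:safe}. Whenever a choice in it is not unique, any choice is allowed.

\begin{algorithm}[ht]
\caption{Safeguarded alternating scheme}\label{alg:safe}
\begin{algorithmic}[1]
\REQUIRE a determined problem \eqref{eq:prob} and any unit vector $\bv_1\in\bbC^{k+1}$;
\ENSURE approximate eigenvalues $\bv_j$, with the vectors $\bx_i$ of line 2.
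\FOR{$j=1,2,\ldots$}
\STATE compute $\bx_i$ and $Y_i$ from the SVD of $R_i(\bv_j)$ for $1\le i\le q$;
\STATE compute the alternating update $T(\bv_j)$ from $H(\bx)$;
\STATE compute a unit null vector $\bw$ of $J(\bv_j)$, with its phase chosen so that $\bv_j^{\HH}\bw\ge0$;
\STATE let $\bw_\pm$ be the vectors $\sqrt j\,\bv_j+\omega_\pm\bw$, normalized to unit length;
\STATE let $\bv_{j+1}$ minimize $\Psi_{j+1}$ over $\{T(\bv_j),\bw,\bw_+,\bw_-\}$;
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:rate}
For every determined problem and every unit vector $\bv_1$, the iterates of Algorithm~\ref{alg:safe} satisfy
\begin{equation}\label{eq:rate}
\theta(\bv_j)\le4a^2\,\frac{\ln(j+1)}{j}\quad\mbox{for all $j\ge1$}.
\end{equation}
In particular, every limit point of $\{\bv_j\}$ is an eigenvalue. If the equations are scaled so that all $a_i=1$, then also
$$
\max_i\smin^2(R_i(\bv_j))\le\frac{4\ln\big(q(j+1)\big)}{j}.
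$$
\end{theorem}

\begin{proof}
At step $j$, put $M_i=\sqrt j\,R_i(\bv_j)/a_i$ and $E_i=R_i(\bw)/a_i$. Each pair $(M_i,E_i)$ satisfies the hypotheses of Lemma~\ref{lm:key}. Moreover,
$$
\|\sqrt j\,\bv_j+\omega_\pm\bw\|^2=j+1+\sqrt{2j}\,\bv_j^{\HH}\bw\ge j+1,
$$
and therefore
$$
\frac{(j+1)\,\smin^2(R_i(\bw_\pm))}{a_i^2}\le\smin^2(M_i+\omega_\pm E_i).
$$
Multiply \eqref{eq:key} for $(M_i,E_i)$ by $a_i^2/a^2$ and sum over $i$. This gives
$$
\Psi_{j+1}(\bv_{j+1})\le\tfrac12\big[\Psi_{j+1}(\bw_+)+\Psi_{j+1}(\bw_-)\big]\le\Psi_j(\bv_j)+1 .
$$
Since $\Psi_1(\bv_1)\le\exp(1/4)<2$, we obtain $\Psi_j(\bv_j)\le j+1$ for all $j$. Now \eqref{eq:jensen} yields \eqref{eq:rate}, and the continuity of $\theta$ gives the claim about limit points. If all $a_i=1$, the weights equal $1/q$, and the last bound follows by keeping one term of $\Psi_j$.
\end{proof}

\begin{remark}
We add three observations on Algorithm~\ref{alg:safe}.
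\begin{enumerate}[(1)]
\item For an MEP with all $n_i\le n$, one iteration costs $O(kn(n+k)^2)$ operations, if an SVD of order $n$ is counted as $O(n^3)$. No matrix of order $n_1\cdots n_k$ is formed.
\item The proof of \eqref{eq:rate} uses only $\bw_+$ and $\bw_-$. Any further trial points may be added at line 6, for example the result of many alternating steps.
\item Nonreal steps cannot be avoided. A real problem may have no real eigenvalue, and then no sequence of real iterates can drive $\theta$ to zero.
\end{enumerate}
\end{remark}

\subsection{Quadratic convergence}
Call an eigenvalue $\bv_*$ {\em simple\/} if $\rank R_i(\bv_*)=n_i-1$ for all $i$ and $\rank J(\bv_*)=k$. This says that the equations $R_i(\bv)\bx_i=0$ have a nonsingular Jacobian on $\mathcal M$ at the eigen-tuple.

\begin{theorem}\label{thm:quad}
If a limit point $\bv_*$ of the iterates of Algorithm~\ref{alg:safe} is a simple eigenvalue, then $\bv_j\to\bv_*$ and $\dist(\bv_{j+1},\bv_*)=O(\dist(\bv_j,\bv_*)^2)$.
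\end{theorem}

\begin{proof}
Let $\bv$ be a unit vector with $\Delta=\dist(\bv,\bv_*)$ small. Stars mark quantities at $\bv_*$, and all constants below are independent of $j$. Each $R_i(\bv_*)$ has exactly $n_i-1$ nonzero singular values. By Wedin's perturbation theorem for singular subspaces \cite{stsu}, we may choose phases and orthonormal bases so that $\bx_i=\bx_{i*}+O(\Delta)$ and $Y_i=Y_{i*}+O(\Delta)$. These choices do not affect the null space of $J(\bv)$.

It follows that $J(\bv)=J(\bv_*)+O(\Delta)$, so the $k$th singular value of $J(\bv)$ is bounded away from zero. Hence, for every unit vector $\bu$, the norm $\|J(\bv)\bu\|$ lies between two positive multiples of $\dist(\bu,\bw)$, where $\bw$ is the Newton point of $\bv$. The blocks of $J(\bv)\bv_*$ are
$$
Y_i^{\HH}R_i(\bv_*)\bx_i=(Y_i-Y_{i*})^{\HH}R_i(\bv_*)(\bx_i-\bx_{i*})=O(\Delta^2),
$$
so $\dist(\bw,\bv_*)=O(\Delta^2)$. Also $\|J(\bv)\bv\|^2=\theta(\bv)$. Consequently there are $c_0>0$ and a neighborhood $\mathcal V$ of $\bv_*$ such that
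\begin{equation}\label{eq:growth}
\theta(\bv)\ge c_0\dist(\bv,\bv_*)^2\quad\mbox{for $\bv\in\mathcal V$}.
\end{equation}

Now take $\bv=\bv_j$. All four trial points lie within $O(\Delta)$ of $\bv_*$. For $\bw_\pm$, this holds because $\bw=\bv_j+O(\Delta)$ and $|\sqrt j+\omega_\pm|\ge1$. For $T(\bv_j)$, it holds because $H(\bx_*)\succeq J(\bv_*)^{\HH}J(\bv_*)$, so that $0$ is a simple eigenvalue of $H(\bx_*)$ with eigenvector $\bv_*$. Hence $\bv_{j+1}\in\mathcal V$ if $\Delta$ is small enough.

Finally, $\Psi_{j+1}(\bv_{j+1})\le\Psi_{j+1}(\bw)$ and \eqref{eq:jensen} give
$$
\frac{\theta(\bv_{j+1})}{a^2}\le\max_i\frac{\smin^2(R_i(\bw))}{a_i^2}\le\dist(\bw,\bv_*)^2=O(\Delta^4).
$$
By \eqref{eq:growth}, $\dist(\bv_{j+1},\bv_*)=O(\Delta^2)$. Since $\bv_*$ is a limit point, some iterate is close enough for this estimate to apply at all later steps.
\end{proof}

\section{Seek an approximate eigen-tuple of an RMEP}\label{sec:rect}
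\subsection{The level $\tau$ can be reached}
When $\nu>0$, Example~\ref{eg:rect} shows that descent on $\theta$ can stop far above $\tau$. Truncating first removes this danger.

\begin{corollary}\label{cor:rect}
Apply Algorithm~\ref{alg:safe} to the truncated problem of \eqref{eq:prob}, from any start. Then the squared backward errors for the original problem satisfy
$$
\theta(\bv_j)\le\tau+4a^2\,\frac{\ln(j+1)}{j}\quad\mbox{for all $j\ge1$}.
$$
\end{corollary}

\begin{proof}
Let $\what\theta$ be the squared backward error of the truncated problem. By \eqref{eq:trunc}, $\theta\le\what\theta+\tau$. The truncated problem is determined and has the same norms $a_i$, so Theorem~\ref{thm:rate} applies to $\what\theta$.
\end{proof}

Alternating steps on the original data can then only lower $\theta$. If the data of an RMEP arise by adding noise $E_i$ to matrices of rank at most $n_i$, as in the tests of \cite[section~6.1]{hzl}, then $\tau\le\sum_i\|E_i\|^2$. The method thus reaches the noise level from any start.

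\subsection{Can the level $\tau$ be lowered?}
The minimum of $\theta$ may be much smaller than $\tau$. The next theorem shows that no efficient method can always take advantage of this.

\begin{theorem}\label{thm:hard}
Fix $0<c<1$. Consider the following task, in which $k$ is part of the input. Given a rational $\epsilon>0$ and an RMEP with integer entries and all $n_i\le2$ that has an exact eigen-tuple, find a nonzero $\bv$ with rational real and imaginary parts such that
$$
\theta(\bv/\|\bv\|)\le c\tau+\epsilon a^2 .
$$
Unless $\mathrm{P}=\mathrm{NP}$, no algorithm does this in time polynomial in the input length and $1/\epsilon$.
\end{theorem}

\begin{proof}
We may assume that $c$ is rational. Let $C\in\{0,1\}^{t\times p}$ have three ones in each row, and let $\bone$ be the vector of ones. Deciding whether $C\bs+\bone=0$ for some $\bs\in\{-1,1\}^p$ is the NP-complete one-in-three satisfiability problem \cite{sch}. Put $c'=(1+c)/2$, let $K$ be the least positive integer with $16(p+1)/K^2<1-c'$, and let $L=3tK$. Then $L\ge K$ and $L\ge K\|C\|$.

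Take $k=p+t$ and write $\bv=(\gamma,\bu,\bw)\in\bbC\times\bbC^p\times\bbC^t$. Define
\begin{align*}
R_i(\bv)&=L\diag(u_i-\gamma,\,u_i+\gamma)&&\mbox{for $1\le i\le p$},\\
R_{p+l}(\bv)&=L\big(\bw-K(C\bu+\gamma\bone)\big)_l&&\mbox{for $1\le l\le t$},
\end{align*}
and append the $t$ rows $w_1,\ldots,w_t$ to the last matrix $R_k(\bv)$. Only this last equation is rectangular. Deleting the first row of $W_k$ leaves orthonormal rows, so $\tau=\sigma_2^2(W_k)\le1$. For unit $\bv$,
\begin{equation}\label{eq:gadget}
\theta(\bv)=L^2\min_{\bs\in\{-1,1\}^p}\|\bu-\gamma\bs\|^2+L^2\|\bw-K(C\bu+\gamma\bone)\|^2+\|\bw\|^2 .
\end{equation}
If $C\bs+\bone=0$ for some sign vector $\bs$, then $(1,\bs,0)$ is an exact finite eigenvalue.

Suppose there is no such $\bs$. Let $\bv$ be a unit vector with $\theta(\bv)\le1$, and let $\bs$ attain the minimum in \eqref{eq:gadget}. Since $\|C\bs+\bone\|\ge1$,
$$
K|\gamma|\le K\|C\bu+\gamma\bone\|+K\|C\|\,\|\bu-\gamma\bs\|\le\|\bw\|+\frac1L+\frac{K\|C\|}{L}\le3 .
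$$
Hence $\|(\gamma,\bu)\|\le\sqrt{p+1}\,|\gamma|+1/L\le4\sqrt{p+1}/K$, and
$$
\theta(\bv)\ge\|\bw\|^2\ge1-\frac{16(p+1)}{K^2}>c' .
$$
So in this case $\theta>c'$ on all of $\bbP^k$.

Choose $\epsilon=(c'-c)/\sum_i\|W_i\|_{\mathrm F}^2$. Then $1/\epsilon$ is polynomially bounded in $p$ and $t$, and $c\tau+\epsilon a^2\le c'$. Run the supposed algorithm for its allotted time and evaluate \eqref{eq:gadget} at its normalized output. This can be done exactly in polynomial time, since the minimum splits by coordinates. The satisfiability instance has a solution if and only if there is an output with value at most $c'$.
\end{proof}

\section{Conclusions}\label{sec:concl}
The minimal perturbation approach was introduced to give meaning to rectangular problems without solutions. It also provides a global solver for the classical MEP. Its objective function then has no spurious local minimizers. For almost all complex data with $n_i\ge2$, the alternating scheme of \cite{hzl} finds an exact eigen-tuple from almost every start. The safeguarded scheme drives the backward error to zero for all data and all starts, at a rate that does not depend on the problem. For RMEP, a preliminary truncated SVD leads to the level $\tau$. When $k$ is unbounded, no fixed fraction of $\tau$ can be guaranteed in polynomial time unless $\mathrm{P}=\mathrm{NP}$.

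The bound \eqref{eq:rate} concerns the normwise backward error, and it does not say which eigenvalue is approached. We do not know whether its rate is optimal, or whether Theorem~\ref{thm:generic} holds for almost all real data with complex starts. A rounding error analysis and numerical tests remain to be done.

\end{document}
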